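# Masked Covariance Estimation: The Exact Order of the Error by Tensor Lifting and Radial Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *masked sample covariance* $M\circ\widehat\Sigma$ multiplies an empirical covariance entrywise by a fixed symmetric matrix. Banding, tapering and localization all have this form. The bounds on its operator-norm error due to Levina and Vershynin and to Chen, Gittens and Tropp lose logarithms of the dimension $p$. We determine the error up to universal constants for every mask and every sample size $n$, in the worst case over covariances of a given norm. The formula is dimension-free and holds for every Gaussian scale mixture with finite variance. For Gaussian data and any pattern with $m$ entries per row, it reduces the sample complexity from $O(m\log^2p)$ to the optimal $O(m+\log p)$. This rate is false for general sub-Gaussian data. As in the random-feature construction for Bernstein–Schur kernels, we condition on a radial scale and lift a Schur product to tensor features. We then bound those features by a logarithm-free form of Rudelson's inequality for independent Gaussian vectors with arbitrary covariances.

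## 1 Introduction

A $p\times p$ covariance matrix cannot in general be estimated in operator norm from $n\ll p$ observations. A selected part of it can. Banding (Bickel and Levina, 2008), tapering (Cai et al., 2010) and localization in ensemble Kalman filters (Furrer and Bengtsson, 2007) each fix a symmetric *mask* $M$ and report $M\circ\widehat\Sigma$, where $\widehat\Sigma=\frac1n\sum_kx_kx_k^\top$. The bias $M\circ\Sigma-\Sigma$ is deterministic, so the statistical problem is to find the size of

$$\mathcal E(\Sigma)=\mathbb E\,\|M\circ(\widehat\Sigma-\Sigma)\|. \tag{1}$$

Sharp answers are available for special masks. The all-ones mask is covered by Koltchinskii and Lounici (2017). The taper of width $m$ in Cai et al. (2010) is assembled from diagonal blocks, and a union bound over the blocks gives the rate $\sqrt{(m+\log p)/n}$. An arbitrary mask has no such blocks. Levina and Vershynin (2012) posed the general problem and proved that $O(m\log^6p)$ Gaussian samples suffice for any pattern with $m$ entries per row. Chen et al. (2012) reduced this to $O(m\log^2p)$ by matrix concentration. The identity mask shows that some logarithm is needed, and these results leave open how it enters.

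We settle this question. Let $r_1\ge r_2\ge\cdots$ be the Euclidean norms of the rows of $M$, and let $b_1\ge b_2\ge\cdots$ be their largest absolute entries. For Gaussian data,

$$\sup_{\|\Sigma\|\le1}\mathcal E(\Sigma)\;\asymp\;\frac{\|M\|}{n}+\max_i\frac{\bigl(\sqrt n+\sqrt{\log(i+1)}\bigr)\bigl(r_i+b_i\sqrt{\log(i+1)}\bigr)}{n}. \tag{2}$$

At order $n^{-1/2}$, the logarithm multiplies individual entries of the mask and leaves the row norms alone.

The problem has a counterpart in kernel approximation. Bouhsine (2026) linearizes the product of a finite-feature kernel and a completely monotone radial kernel. That construction samples a Bernstein–Widder scale to reach a Gaussian and tensors the resulting features with the finite ones. When both factors are random, its analysis conditions on one of them. Its Gram estimate is an average of matrices $(\psi\psi^\top)\circ P$, which is a masked sample covariance with mask $P$. Analogues of these three operations appear in our reduction of (1).

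One further step is needed. Both Bouhsine (2026) and Chen et al. (2012) treat the estimate as a sum over independent *draws*, and matrix concentration then costs a logarithm. For Gaussian data the covariance can first be replaced by the identity. The tensor features then become independent across *coordinates*, and we show that summing in this direction loses only a constant.

**Contributions.**

1. **The order of the error for every mask.** We prove (2) and its extension to all Gaussian scale mixtures, with constants independent of the mixing law (Theorem 4.2).
2. **Optimal sample complexity.** Every pattern with at most $m$ entries per row has the rate $\sqrt{(m+\log p)/n}$ (Corollary 4.3). The rate is minimax (Proposition 4.4) and fails for sub-Gaussian data (Proposition 4.5).
3. **A two-sided norm bound for independent Gaussian rows.** Theorem 3.4 extends the operator-norm theorem of Latała et al. (2018) from independent entries to rows with arbitrary covariances.

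Section 2 collects notation and standard facts. Section 3 carries out the reduction, and Section 4 states the guarantees. Sections 5 and 6 discuss their scope. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ for the operator norm, and $D_v$ for the diagonal matrix of a vector $v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Put $L_i=\log(i+1)$.

The mask $M\in\mathbb R^{p\times p}$ is symmetric, with rows $m_l$. Its entries may have either sign. Let $r(l)=|m_l|$ and $b(l)=|m_l|_\infty$. The sequences $(r_i)$ and $(b_i)$ are their decreasing rearrangements, taken separately. Define

$$\rho_i=r_i+b_i\sqrt{L_i},\qquad A(M)=\max_i\rho_i,\qquad B(M)=\|M\|+\max_i\rho_i\sqrt{L_i}.$$

### 2.2 Completely monotone laws and Gaussian estimates

The observations $x_1,\dots,x_n$ are i.i.d. with characteristic function $f(\xi^\top\Sigma\xi/2)$. Here $f$ is completely monotone, $f(0)=1$ and $f'(0)=-1$. By the Bernstein–Widder theorem (Widder, 1941), $f$ is the Laplace transform of a nonnegative random variable of mean one. Hence

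$$x_k=\sqrt{W_k}\,y_k,\qquad y_k\sim\mathcal N(0,\Sigma),\qquad \mathbb EW_k=1, \tag{3}$$

with all variables independent. With $W=(W_1,\dots,W_n)$, set

$$\alpha_n=\frac{\mathbb E|W|}{n},\qquad \omega_n=\frac{\mathbb E|W|_\infty}{n}.$$

Gaussian data have $W_k=1$, so $\alpha_n=n^{-1/2}$ and $\omega_n=n^{-1}$.

A vector $y\sim\mathcal N(0,C)$ satisfies

$$\mathbb E|y|\ge\sqrt{\tfrac2\pi\operatorname{tr}C},\qquad \mathbb E|y|^4\le3(\operatorname{tr}C)^2,\qquad \mathbb P\bigl\{|y|>\sqrt{\operatorname{tr}C}+\sqrt{2u\|C\|}\bigr\}\le e^{-u}. \tag{4}$$

The first two follow by diagonalizing $C$, and the third is Gaussian concentration. For independent standard normals $\xi_t,\xi_t'$ and any $\nu\ge1$,

$$\mathbb E\max_{t\le\nu}|\xi_t|\gtrsim\sqrt{L_\nu},\qquad \mathbb E\max_{t\le\nu}|\xi_t\xi_t'|\gtrsim L_\nu. \tag{5}$$

Both follow from $\mathbb P\{|\xi|\ge u\}\gtrsim e^{-u^2}$ and independence.

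## 3 Reducing the Masked Error to Independent Rows

The reduction has four steps. We condition on the radial scales, replace $\Sigma$ by the identity, lift a Schur product to tensor features, and sum those features over coordinates.

### 3.1 Step 1: Conditioning on the radial scales

For fixed weights $w\in[0,\infty)^n$, let

$$e(w,\Sigma)=\mathbb E\Bigl\|M\circ\sum_kw_k(y_ky_k^\top-\Sigma)\Bigr\|,\qquad e(w)=e(w,I).$$

**Lemma 3.1.** $\ \tfrac12\,\mathbb E\,e(W,\Sigma)\le n\,\mathcal E(\Sigma)\le\mathbb E\,e(W,\Sigma)+2r_1\|\Sigma\|\,\mathbb E|W|$.

*Proof.* By (3), $nM\circ(\widehat\Sigma-\Sigma)=\Delta+\Delta_0$, where

$$\Delta=M\circ\sum_kW_k(y_ky_k^\top-\Sigma),\qquad \Delta_0=\sum_k(W_k-1)\,M\circ\Sigma.$$

Given $W$, the matrix $\Delta$ is centered and $\Delta_0$ is fixed. Jensen's inequality gives $\mathbb E\|\Delta_0\|\le\mathbb E\|\Delta+\Delta_0\|$, and the lower bound follows from the triangle inequality.

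For the upper bound, symmetrization gives $\mathbb E|\sum_k(W_k-1)|\le2\mathbb E|W|$. For unit vectors $u,v$,

$$u^\top(M\circ\Sigma)v=\sum_jv_j\langle D_um_j,\Sigma e_j\rangle\le\|\Sigma\|\Bigl(\sum_j|D_um_j|^2\Bigr)^{1/2}\le r_1\|\Sigma\|.\qquad\square$$

### 3.2 Step 2: Replacing the covariance by the identity

**Lemma 3.2.** $\ e(w,\Sigma)\le\|\Sigma\|\,e(w)$.

*Proof.* By scaling, assume $\|\Sigma\|=1$. Add to each $y_k$ an independent $\mathcal N(0,I-\Sigma)$ vector, obtaining a standard Gaussian $g_k$. Then $\mathbb E[g_kg_k^\top-I\mid y_k]=y_ky_k^\top-\Sigma$, and Jensen's inequality applies. $\square$

### 3.3 Step 3: Lifting the Schur product to tensor features

We decouple the quadratic expression, as Levina and Vershynin (2012) also do. Let $U,V$ be independent $p\times n$ standard Gaussian matrices with rows $U_i,V_j$. Define

$$X=M\circ(UD_wV^\top),\qquad z_j=m_j\otimes D_wV_j.$$

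Let $X_i$ be the rows of $X$, and let $Z$ be the matrix with rows $z_j$.

**Lemma 3.3.** We have $e(w)\le\mathbb E\|X+X^\top\|\le2e(w)$. Moreover:

(a) Given $V$, the $X_i$ are independent centered Gaussian vectors whose covariances sum to $M^2\circ(VD_w^2V^\top)=ZZ^\top$.

(b) The $z_j$ are independent centered Gaussian vectors whose covariances sum to $M^2\otimes D_w^2$.

*Proof.* The matrices $G=(U+V)/\sqrt2$ and $G'=(U-V)/\sqrt2$ are independent and standard Gaussian, and

$$X+X^\top=M\circ(GD_wG^\top-G'D_wG'^\top).$$

Jensen's inequality and the triangle inequality give the first claim.

Given $V$, the row $X_i$ is linear in $U_i$. The $(j,j')$ entry of its covariance is $M_{ij}M_{ij'}\langle D_wV_j,D_wV_{j'}\rangle$. Summing over $i$ gives $\langle z_j,z_{j'}\rangle$. Finally, $z_j$ is linear in $V_j$ and has covariance $m_jm_j^\top\otimes D_w^2$. $\square$

The vector $z_j$ is an exact-modulation feature in the sense of Bouhsine (2026). A row of the mask serves as the finite feature, and Gaussian variables take the place of the cosines.

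### 3.4 Step 4: Summing over coordinates

Both parts of Lemma 3.3 produce independent Gaussian rows whose covariances need not commute. The following theorem handles both.

**Theorem 3.4 (Independent Gaussian rows).** Let $Y$ have independent rows $Y_i\sim\mathcal N(0,C_i)$ in $\mathbb R^d$, for $i=1,\dots,N$. Then

$$\bigl(\mathbb E\|Y\|^2\bigr)^{1/2}\asymp\Bigl\|\sum_iC_i\Bigr\|^{1/2}+\mathbb E\max_i|Y_i|.$$

For general independent rows, the argument of Rudelson (1999) places a factor $\sqrt{\log d}$ on the largest row. For diagonal $C_i$, Theorem 3.4 is due to Latała et al. (2018), building on Bandeira and van Handel (2016). Appendix A proves the general case without using either result.

Apply the theorem to $X$ given $V$, and then to $Z$. By Lemma 3.3,

$$e(w)\lesssim\mathbb E\|Z\|+\mathbb E\max_i|X_i|\lesssim|w|_\infty\|M\|+\mathbb E\max_j|z_j|+\mathbb E\max_i|X_i|. \tag{6}$$

Only maxima of scalar random variables remain.

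## 4 Estimation Guarantees

### 4.1 The order of the error

The proofs for this section are in Appendix B. Evaluating the maxima in (6), and matching each term from below, gives the error at fixed scales.

**Theorem 4.1 (Fixed scales).** For every symmetric $M$ and every $w\in[0,\infty)^n$,

$$e(w)\asymp|w|\,A(M)+|w|_\infty B(M).$$

Averaging over the scales gives the main result.

**Theorem 4.2 (Masked covariance error).** For every symmetric $M$, every $n\ge1$ and every law of the form (3),

$$\sup_{0\preceq\Sigma\preceq I}\mathcal E(\Sigma)\;\asymp\;\mathcal E(I)\;\asymp\;\alpha_nA(M)+\omega_nB(M).$$

In particular, (2) holds for Gaussian data.

*Proof.* Combine Lemmas 3.1 and 3.2 with Theorem 4.1, and use $r_1\le A(M)$. $\square$

The mask enters through two numbers and the radial law through two others. No fourth moment is required. Table 1 lists some cases.

*Table 1. Orders of the radial coefficients. The constants in the last two rows depend on $\kappa$.*

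| Law | $W_k$ | $\alpha_n$ | $\omega_n$ |
|---|---|---|---|
| Gaussian, $f(r)=e^{-r}$ | $1$ | $n^{-1/2}$ | $n^{-1}$ |
| Laplace, $f(r)=(1+r)^{-1}$ | $\mathrm{Exp}(1)$ | $n^{-1/2}$ | $L_n/n$ |
| Student $t_\kappa$, $\kappa>4$ | $(\kappa-2)/\chi^2_\kappa$ | $n^{-1/2}$ | $n^{2/\kappa-1}$ |
| Student $t_\kappa$, $2<\kappa<4$ | $(\kappa-2)/\chi^2_\kappa$ | $n^{2/\kappa-1}$ | $n^{2/\kappa-1}$ |

The Student rows follow by truncating $W_k$, whose tail is of order $t^{-\kappa/2}$, at $t=n^{2/\kappa}$.

### 4.2 Sample complexity

**Corollary 4.3 (High-probability bound).** Let the data be Gaussian and let $|M_{ij}|\le1$. Put $\mu=\max(r_1^2,\|M\|)$ and $\ell=\log(2p/\delta)$, where $0<\delta<1$. With probability at least $1-\delta$,

$$\|M\circ(\widehat\Sigma-\Sigma)\|\lesssim\|\Sigma\|\left(\sqrt{\frac{\mu+\ell}{n}}+\frac{\mu+\ell}{n}\right).$$

The same bound holds in expectation with $\ell=L_p$.

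If each row has at most $m$ nonzero entries, then $\mu\le m$. Error $\varepsilon\|\Sigma\|$ with $\varepsilon\le1$ therefore takes $O(\varepsilon^{-2}(m+\ell))$ samples. If $M$ is a correlation matrix, as in localization, then $M^2\preceq\|M\|M$ gives $\mu=\|M\|$. Neither case needs any assumption on how the variables are arranged.

For patterns, no other estimator has a better rate.

**Proposition 4.4 (Minimax lower bound).** Let $M$ be any symmetric $0/1$ mask with unit diagonal and largest row sum $m$. For $n\ge m+\log p$ Gaussian observations, every estimator $T$ satisfies

$$\sup_{0\preceq\Sigma\preceq I}\mathbb E\|T-M\circ\Sigma\|\gtrsim\sqrt{\frac{m+\log p}{n}}.$$

### 4.3 Where the logarithm belongs

Table 2 compares the bounds. Its last row is (2) with every $L_i$ replaced by $L_p$.

*Table 2. Gaussian data with $\|\Sigma\|\le1$ and $p\ge2$, up to constants. The last column is the sample size for fixed accuracy with $m$ entries per row.*

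| Source | Bound on $\mathcal E(\Sigma)$ | Samples |
|---|---|---|
| Levina and Vershynin (2012) | $\bigl(\frac{r_1}{\sqrt n}+\frac{\lVert M\rVert}{n}\bigr)\log^3p$ | $m\log^6p$ |
| Chen et al. (2012) | $\frac{r_1\sqrt{\log p}}{\sqrt n}+\frac{\lVert M\rVert\log p\,\log(np)}{n}$ | $m\log^2p$ |
| Theorem 4.2 | $\frac{r_1+b_1\sqrt{\log p}}{\sqrt n}+\frac{\lVert M\rVert+r_1\sqrt{\log p}+b_1\log p}{n}$ | $m+\log p$ |

The closest later tools are the intrinsic freeness inequalities of Bandeira et al. (2023) and their extension to matrix chaoses (Bandeira et al., 2025). They can be applied to $X$, and they move the logarithms from the leading parameter to a smaller one. Those logarithms have higher powers and involve the ambient dimension, so they do not determine the order for all masks.

The Gaussian mixture structure cannot be replaced by a tail assumption.

**Proposition 4.5 (Sub-Gaussian data).** Let $m$ be a power of two and let $p=Nm$. There are a symmetric $0/1$ mask with at most $m$ ones per row and a centered vector $x$ with covariance $I$ such that $\mathbb Ee^{\langle u,x\rangle}\le e^{3|u|^2/4}$ for all $u$, while

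$$\mathbb E\|M\circ(\widehat\Sigma-I)\|\gtrsim\sqrt{\frac{m\log(N+1)}{n}}\qquad\text{for all }n\ge\log(N+1).$$

Thus an argument that applies to all sub-Gaussian laws cannot prove Corollary 4.3.

## 5 Discussion

The result also applies to the kernel setting that suggested it. Take $M$ to be a unit-diagonal radial Gram matrix $R$, and take $\Sigma$ to be a modulation Gram matrix $P$. A dense Gaussian sketch of the modulation, of width $n$, produces a sample covariance $\widehat P$. Corollary 4.3 gives $\|R\circ(\widehat P-P)\|\le\varepsilon\|P\|$ at width $O(\varepsilon^{-2}(\|R\|+\ell))$, whatever the rank of $P$. The Schur-multiplier estimate in Bouhsine (2026) instead requires $\widehat P$ itself to be close to $P$. Our argument does not cover TensorSketch.

Theorem 4.2 is sharp in the worst case over an operator-norm ball, which is the formulation of Levina and Vershynin. A particular $\Sigma$ can be easier. For example, the bound of Chen et al. improves when $\max_i\Sigma_{ii}\ll\|\Sigma\|$. A two-sided formula for each pair $(M,\Sigma)$ is not obtained here. We also assume a known mean and a mask chosen independently of the data, and we have not optimized constants.

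## 6 Conclusion

The worst-case error of a masked sample covariance is determined by the operator norm of the mask, its ordered row norms and its ordered row maxima. For Gaussian scale mixtures, the distribution contributes only the coefficients $\alpha_n$ and $\omega_n$. In the Gaussian case, every sparse pattern can be estimated at the rate known for a band.

## References

- A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 2023.
- A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *STOC*, 2025.
- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.
- P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Annals of Statistics*, 2008.
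- T. Bouhsine. Bernstein–Schur kernels: random features by sketched modulation and radial randomization. arXiv:2606.11255, 2026.
- T. T. Cai, C.-H. Zhang and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Annals of Statistics*, 2010.
- R. Y. Chen, A. Gittens and J. A. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference*, 2012.
- R. Furrer and T. Bengtsson. Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants. *Journal of Multivariate Analysis*, 2007.
- U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Mathematical Journal*, 1993.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Inventiones Mathematicae*, 2018.
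- E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 2012.
- D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd edition. Springer, 2006.
- M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

## Appendix A: Proof of the Norm Bound for Independent Rows

### A.1 A moment bound

We split multiplication by a Gaussian variable into a part that raises polynomial degree and a part that lowers it. This parallels the creation and annihilation argument for free variables in Haagerup and Pisier (1993). Identity (7) below is the divergence identity of Malliavin calculus (Nualart, 2006). Independence of the rows is what makes its second term small.

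**Lemma A.1.** In the setting of Theorem 3.4, put

$$a^2=\max_i\operatorname{tr}C_i,\qquad s^2=\Bigl\|\sum_iC_i\Bigr\|,\qquad \beta^2=\max_i\|C_i\|.$$

For every integer $q\ge1$,

$$\mathbb E\operatorname{tr}(YY^\top)^q\le N\Lambda^{2q},\qquad \Lambda=\sqrt{a^2+q\beta^2}+\sqrt{s^2+q\beta^2}.$$

*Proof.* Write $Y_i=F_ig_i$, where $F_i=C_i^{1/2}$ and the $g_i=(g_{ik})_k$ are independent standard Gaussian vectors. Let $v_{ik}$ be the $k$th column of $F_i$. We work with vector-valued polynomials in the $g_{ik}$, with norm $\|u\|_2^2=\mathbb E|u|^2$.

For an index $\sigma=(i,k)$, let $\partial_\sigma$ be the derivative in $g_\sigma$. Its adjoint is $\delta_\sigma=g_\sigma-\partial_\sigma$, and $\partial_\sigma\delta_\tau-\delta_\tau\partial_\sigma=\mathbf 1\{\sigma=\tau\}$. Consequently

$$\Bigl\|\sum_\sigma\delta_\sigma u_\sigma\Bigr\|_2^2=\sum_\sigma\|u_\sigma\|_2^2+\sum_{\sigma,\tau}\mathbb E\langle\partial_\tau u_\sigma,\partial_\sigma u_\tau\rangle. \tag{7}$$

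If $u$ has degree at most $q$, its Hermite expansion gives

$$\sum_\sigma\|\partial_\sigma u\|_2^2\le q\|u\|_2^2. \tag{8}$$

For an $\mathbb R^N$-valued polynomial $\varphi$ and an $\mathbb R^d$-valued polynomial $\psi$, define

$$\mathcal R\varphi=\sum_{i,k}\delta_{ik}(\varphi_iv_{ik}),\qquad (\mathcal S\psi)_i=\sum_k\delta_{ik}\langle v_{ik},\psi\rangle.$$

Since $g_{ik}=\delta_{ik}+\partial_{ik}$,

$$Y^\top\varphi=\mathcal R\varphi+\mathcal S^*\varphi,\qquad Y\psi=\mathcal S\psi+\mathcal R^*\psi.$$

Suppose $\varphi$ and $\psi$ have degree at most $q$, and let $\nabla_i$ be the gradient in $g_i$. By (7), Cauchy–Schwarz and (8),

$$\begin{aligned}
\|\mathcal R\varphi\|_2^2&=\sum_i\operatorname{tr}(C_i)\|\varphi_i\|_2^2+\sum_{i,j}\mathbb E\langle F_i\nabla_i\varphi_j,\,F_j\nabla_j\varphi_i\rangle\\
&\le a^2\|\varphi\|_2^2+\beta^2\sum_{i,j}\mathbb E|\nabla_i\varphi_j|^2\;\le\;(a^2+q\beta^2)\|\varphi\|_2^2.
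\end{aligned}$$

Applying (7) to each coordinate of $\mathcal S\psi$ gives, in the same way,

$$\begin{aligned}
\|\mathcal S\psi\|_2^2&=\sum_i\mathbb E\,\psi^\top C_i\psi+\sum_{i,k,l}\mathbb E\langle v_{ik},\partial_{il}\psi\rangle\langle v_{il},\partial_{ik}\psi\rangle\\
&\le s^2\|\psi\|_2^2+\sum_{i,l}\mathbb E|F_i^\top\partial_{il}\psi|^2\;\le\;(s^2+q\beta^2)\|\psi\|_2^2.
\end{aligned}$$

The adjoints do not raise degree, so they obey the same bounds. For example,

$$\|\mathcal R^*\psi\|_2^2=\mathbb E\langle\psi,\mathcal R\mathcal R^*\psi\rangle\le\sqrt{a^2+q\beta^2}\,\|\psi\|_2\,\|\mathcal R^*\psi\|_2.$$

Thus multiplication by $Y$ or $Y^\top$ increases the norm of a polynomial of degree at most $q$ by a factor of at most $\Lambda$.

Start from the constant vector $e_i$ and multiply alternately by $Y^\top$ and $Y$, using $q$ factors in all. Every intermediate polynomial has degree at most $q$. The final one has squared norm $\mathbb E[(YY^\top)^q]_{ii}$, which is therefore at most $\Lambda^{2q}$. Sum over $i$. $\square$

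### A.2 Removing the dimension

We use blocks of doubly exponential size, following Latała et al. (2018). Because the $C_i$ need not share an eigenbasis, our column blocks are subspaces.

*Proof of Theorem 3.4.* The lower bound follows from $\|Y\|\ge\max_i|Y_i|$ and $\mathbb EY^\top Y=\sum_iC_i$.

For the upper bound, order the rows so that $\|C_i\|$ is nonincreasing. By (4), $\sqrt{\operatorname{tr}C_i}\lesssim\mathbb E\max_j|Y_j|$. Projecting each of the first $i$ rows on a top eigenvector of its covariance and using (5) gives $\sqrt{\|C_i\|L_i}\lesssim\mathbb E\max_j|Y_j|$. After scaling, it suffices to prove $\mathbb E\|Y\|^2\lesssim1$ when

$$\sum_iC_i\preceq I,\qquad \operatorname{tr}C_i\le1,\qquad \|C_i\|\le1/L_i. \tag{9}$$

**The blocks.** Put $n_k=2^{8^k}$ and $\epsilon_k=n_k^{-4}$. We construct increasing sets $I_k\subseteq\{1,\dots,N\}$ and increasing subspaces $E_k\subseteq\mathbb R^d$, with orthogonal projections $P_k$. Start from $I_0=\emptyset$ and $E_0=\{0\}$, and set $P_{-1}=0$.

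- To obtain $I_{k+1}$, add to $I_k$ every $i\le n_k$ and every $i$ with $\operatorname{tr}(P_kC_i)\ge\epsilon_k$.
- To obtain $E_{k+1}$, take the span of $E_k$, the first $\min(d,n_k)$ coordinate vectors, and the eigenvectors of $\sum_{i\in I_k}C_i$ with eigenvalue at least $\epsilon_k$.

We claim that $|I_k|\le n_k$ and $\dim E_k\le n_k$. If this holds at level $k$, then (9) gives $\sum_i\operatorname{tr}(P_kC_i)\le n_k$ and $\sum_{i\in I_k}\operatorname{tr}C_i\le n_k$. Both sizes at level $k+1$ are then at most $2n_k+n_k^5\le n_{k+1}$. After finitely many steps the construction exhausts all rows and all of $\mathbb R^d$.

For $k\ge1$, let $J_k=I_k\setminus I_{k-1}$ and $S_k=\sum_{i\in J_k}C_i$. For $i\in J_k$,

$$\|C_i\|\le100\cdot8^{-k},\qquad (I-P_{k+1})S_k(I-P_{k+1})\preceq\epsilon_kI,\qquad \operatorname{tr}(P_{k-2}C_i)<\epsilon_{k-2}\ \ (k\ge3). \tag{10}$$

The first bound follows from (9), using $i>n_{k-2}$ when $k\ge2$. The second follows from the definition of $E_{k+1}$. The third holds because $i\notin I_{k-1}$.

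Put $\Pi_k=P_{k+1}-P_{k-2}$, so that $\sum_k\Pi_k\preceq3I$. Split each row with $i\in J_k$ as

$$Y_i=P_{k-2}Y_i+\Pi_kY_i+(I-P_{k+1})Y_i.$$

This defines a decomposition $Y=Y^-+Y^0+Y^+$.

**The middle part.** Let $Y_{J_k}$ consist of the rows in $J_k$, and let $H=\max_k\|Y_{J_k}\|$. Apply Lemma A.1 to $Y_{J_k}$ with $q=8^k$. By (9) and (10), $\Lambda\le2\sqrt{101}<21$. For $u\ge2$, Markov's inequality gives

$$\mathbb P\{H>21u\}\le\sum_{k\ge1}(2/u^2)^{8^k}\le2(2/u^2)^8.$$

Hence $\mathbb EH^2\lesssim1$. For a unit vector $v$,

$$|Y^0v|^2=\sum_k|Y_{J_k}\Pi_kv|^2\le3H^2,$$

so $\mathbb E\|Y^0\|^2\lesssim1$.

**The upper part.** The diagonal entries of $Y^+Y^{+\top}$ are at most $H^2$. Let $C_i^+$ be the covariance of the $i$th row of $Y^+$. If $i\in J_k$ and $j\in I_k\setminus\{i\}$, then independence, (9) and (10) give

$$\mathbb E\langle Y_i^+,Y_j^+\rangle^2=\operatorname{tr}(C_i^+C_j^+)\le\|C_i^+\|\operatorname{tr}C_j^+\le\epsilon_k.$$

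The off-diagonal part therefore has expected squared Frobenius norm at most $2\sum_{k\ge1}n_k^2\epsilon_k\le1$. Thus $\mathbb E\|Y^+\|^2\le\mathbb EH^2+1$.

**The lower part.** Let $Q=Y^{-\top}Y^-$. For a unit vector $v$, write $P_{k-2}v=v-\Pi_kv-(I-P_{k+1})v$. By (9) and (10),

$$v^\top(\mathbb EQ)v=\sum_k|S_k^{1/2}P_{k-2}v|^2\le3\sum_k\bigl(v^\top S_kv+|\Pi_kv|^2+\epsilon_k\bigr)\le15.$$

By independence, (4) and (10),

$$\mathbb E\|Q-\mathbb EQ\|_F^2\le\sum_i\mathbb E|Y_i^-|^4\le3\sum_{k\ge3}\sum_{i\in J_k}\bigl(\operatorname{tr}(P_{k-2}C_i)\bigr)^2\le3\sum_{k\ge3}\epsilon_{k-2}n_{k-2}\le1.$$

Hence $\mathbb E\|Y^-\|^2\le16$. Adding the three parts proves the theorem. $\square$

## Appendix B: Proofs of the Estimation Guarantees

*Proof of Theorem 4.1.* Put $\lambda_i=|w|+|w|_\infty\sqrt{L_i}$. The claim is equivalent to

$$e(w)\asymp|w|_\infty\|M\|+\max_i\lambda_i\rho_i.$$

**Upper bound.** We estimate the maxima in (6). We have $|z_l|=r(l)|D_wV_l|$. Conditioning on $U_l$ shows that $|X_l|$ has the law of $|D_wU_l|\cdot|D_{m_l}\xi|$, with $\xi$ an independent standard Gaussian vector. By (4), outside an event of probability $3e^{-u}$,

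$$\max(|z_l|,|X_l|)\le\bigl(|w|+|w|_\infty\sqrt{2u}\bigr)\bigl(r(l)+b(l)\sqrt{2u}\bigr).$$

Let $\pi(l)$ be the smaller of the ranks of $l$ in the two rearrangements. Then $r(l)\le r_{\pi(l)}$ and $b(l)\le b_{\pi(l)}$, and $\pi$ takes each value at most twice. Choose $u=tL_{\pi(l)}$ with $t\ge3$. A union bound gives

$$\mathbb P\Bigl\{\max_l\max(|z_l|,|X_l|)>2t\max_i\lambda_i\rho_i\Bigr\}\le6\sum_{i\ge1}(i+1)^{-t}\le24\cdot2^{-t}.$$

Integrating in $t$ proves the upper bound.

**Lower bound.** Let $G$ be a $p\times n$ standard Gaussian matrix with rows $G_l$. Put

$$\Delta=M\circ\Bigl(GD_wG^\top-\sum_kw_kI\Bigr),$$

so that $e(w)=\mathbb E\|\Delta\|$. Let $M'$ be $M$ with its diagonal set to zero. Denote its rows by $m_l'$ and its ordered row norms by $r_i'$.

*(a) Off-diagonal rows.* Fix $S\subseteq\{1,\dots,p\}$ and condition on $(G_l)_{l\in S}$. Row $l$ of the $S\times S^c$ block of $\Delta$ is then Gaussian. Its covariance has trace $|D_wG_l|^2|m_l\circ\mathbf 1_{S^c}|^2$. By (4) and Jensen's inequality,

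$$e(w)\gtrsim\mathbb E\max_l\,\mathbf 1\{l\in S\}\,|D_wG_l|\,|m_l\circ\mathbf 1_{S^c}|.$$

For a uniformly random $S$, the vector $\mathbf 1\{l\in S\}\,m_l\circ\mathbf 1_{S^c}$ has mean $m_l'/4$. Averaging over $S$, and then using (4) and (5), gives

$$e(w)\gtrsim\mathbb E\max_l|m_l'|\,|D_wG_l|\gtrsim\lambda_ir_i'\qquad\text{for every }i. \tag{11}$$

*(b) Disjoint entries.* Suppose $M$ has $\nu$ entries $M_{lj}$ of modulus at least $\beta$ whose index sets $\{l,j\}$ are pairwise disjoint. We allow $l=j$. The corresponding entries of $X+X^\top$ are independent and equal

$$M_{lj}\bigl(\langle U_l,D_wV_j\rangle+\langle V_l,D_wU_j\rangle\bigr).$$

The two summands coincide if $l=j$, and otherwise they are independent and centered. Lemma 3.3 and Jensen's inequality give $2e(w)\ge\beta\,\mathbb E\max_{t\le\nu}|\zeta_t|$, where the $\zeta_t$ are independent copies of $\langle U_1,D_wV_1\rangle$.

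Each $\zeta_t$ has the law of $|D_wU_1|\,\xi$ with $\xi$ an independent standard normal. Averaging out the first factor shows that the expected maximum is $\gtrsim|w|\sqrt{L_\nu}$. Alternatively, average out all coordinates except one of largest weight. Then (5) shows that it is $\gtrsim|w|_\infty L_\nu$. Therefore

$$e(w)\gtrsim\beta\lambda_\nu\sqrt{L_\nu}. \tag{12}$$

Taking $i=\nu=1$ in (11) and (12), and using $r_1\le r_1'+b_1$, gives

$$e(w)\gtrsim|w|\,r_1. \tag{13}$$

*(c) Row maxima.* Fix $i$ with $b_i>0$. Form a graph, with loops allowed, whose edges are the pairs with $|M_{lj}|\ge b_i$. At least $i$ vertices have a neighbor. Take a maximal family of disjoint edges, of size $\nu$, and let $\Gamma$ be the largest number of neighbors of a vertex. By maximality, every vertex with a neighbor has a neighbor covered by this family. Hence $i\le2\nu\Gamma$.

If $\nu\ge\sqrt{i/2}$, then $L_\nu\gtrsim L_i$ and we apply (12). Otherwise $\Gamma\ge\sqrt{i/2}$, so $r_1\ge b_i(i/2)^{1/4}\gtrsim b_iL_i$. We then apply (13) together with $\lambda_i\lesssim|w|\sqrt{L_i}$. In both cases,

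$$e(w)\gtrsim\lambda_ib_i\sqrt{L_i}. \tag{14}$$

*(d) Full rows.* Since $r(l)\le|m_l'|+b(l)$, each of the $i$ longest rows has $|m_l'|\ge r_i/2$ or $b(l)\ge r_i/2$. With $j=\lceil i/2\rceil$, this gives $r_i\le2\max(r_j',b_j)$. Also $L_i\le2L_j$. So (11) and (14) at index $j$ imply $e(w)\gtrsim\lambda_ir_i$. Together with (14), this proves $e(w)\gtrsim\lambda_i\rho_i$.

*(e) Operator norm.* The off-diagonal part of $\Delta$ has norm at most $2\|\Delta\|$. Let $g$ be a column of $G$ of largest weight. Given $g$, the off-diagonal part has mean $|w|_\infty D_gM'D_g$. The norm of this matrix does not change when each $g_l$ is replaced by $|g_l|$. After that replacement, its mean is $\frac2\pi|w|_\infty M'$. Two applications of Jensen's inequality give $e(w)\ge|w|_\infty\|M'\|/\pi$. Finally, $\|M\|\le\|M'\|+r_1$, and (13) completes the proof. $\square$

*Proof of Corollary 4.3.* We have $A(M)\le\sqrt\mu+\sqrt{L_p}$ and $B(M)\le\mu+\sqrt{\mu L_p}+L_p$. Theorem 4.2 gives the bound in expectation.

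Apply that bound to the direct sums of $N=\lceil1/\delta\rceil$ copies of $M$ and of $\Sigma$. This leaves $\mu$ and $\|\Sigma\|$ unchanged, and $L_{Np}\lesssim\ell$. The new error is the maximum of $N$ independent copies of the original error. Let $\tau$ be the resulting bound on its mean, and let $\theta$ be the probability that one copy exceeds $2\tau$. Markov's inequality gives $(1-\theta)^N\ge\frac12$. Hence $\theta\le(\log2)/N\le\delta$. $\square$

*Proof of Proposition 4.4.* We use Fano's method in the following form (Tsybakov, 2009, Theorem 2.5). Suppose $K+1\ge3$ parameters are pairwise $\eta$-separated, and each of their laws has Kullback–Leibler divergence at most $\frac1{10}\log K$ from the first. Then the minimax risk is $\gtrsim\eta$.

Take $\Sigma=\frac12I+\gamma E$ with $0<\gamma\le\frac14$. Here $E$ is symmetric and supported on $M$, with $\|E\|\le1$ and $\|E\|_F^2\le2$. Then $0\preceq\Sigma\preceq I$ and $M\circ\Sigma=\Sigma$. Since $t-\log(1+t)\le t^2$ for $|t|\le\frac12$, the divergence of $n$ samples from the case $E=0$ is at most $4n\gamma^2$.

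We use two families of matrices $E$. Each contains $0$ and is $\frac12$-separated in operator norm.

- The matrices $0$ and $\pm e_je_j^\top$ give $K=2p$.
- If $m\ge3$, choose a row $l$ with $m-1$ off-diagonal ones. Let $E=e_lv^\top+ve_l^\top$, where $v$ ranges over a $\frac12$-separated subset of the unit ball on those coordinates. A volume comparison provides $2^{m-1}$ such points including $0$, so $K=2^{m-1}-1$.

In each family take $\gamma=c\sqrt{(\log K)/n}$ with $c$ a small universal constant. The larger of the resulting bounds proves the claim. When $m\le2$, the first family suffices. $\square$

*Proof of Proposition 4.5.* Let $H$ be the symmetric $m\times m$ Sylvester–Hadamard matrix and let $J$ be the all-ones matrix. Then $M_0=(J+H)/2$ has $0/1$ entries, and $M_0\circ H=M_0$. The entries of $H$ sum to $m$, so $\|M_0\|\ge m/2$. Let $M$ be the direct sum of $N$ copies of $M_0$.

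Generate the $N$ blocks of $x$ independently. For each block, draw a uniform sign $\epsilon$ and then a centered Gaussian vector with covariance $I+\epsilon H/(2\sqrt m)$. This covariance lies between $\frac12I$ and $\frac32I$ and has mean $I$. The stated properties of $x$ follow.

Let $\bar\epsilon_t$ be the average of the $n$ signs in block $t$. Given all the signs, block $t$ of $M\circ(\widehat\Sigma-I)$ has mean $\bar\epsilon_tM_0/(2\sqrt m)$. Jensen's inequality gives

$$\mathbb E\|M\circ(\widehat\Sigma-I)\|\ge\frac{\sqrt m}{4}\,\mathbb E\max_{t\le N}|\bar\epsilon_t|\gtrsim\sqrt{\frac{mL_N}{n}}.$$

The last step is the standard lower estimate for the maximum of independent centered binomial variables, valid for $n\ge L_N$. $\square$
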